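# A PHASE TRANSITION AT OUTLIER DENSITY ONE HALF IN ONLINE NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when online Nonnegative Matrix Factorization (NMF) with outliers is as accurate as batch NMF. We study the algorithm of Zhao and Tan on bounded i.i.d. data, with its subproblems solved exactly. Our first result is a converse that needs no low-rank model. Suppose the iterates converge to a regular dictionary that spans a prescribed subspace and flags every pixel at a coefficient-weighted rate of at least $\rho>1/2$. Then, almost surely, the error after $t$ samples is at least $t^{-(1-\rho)-o(1)}$.

We next show that the threshold $1/2$ is sharp, as the dimension grows, in a rank-$K$ model with positive factors, sufficiently large coefficients and centered i.i.d. pixel noise. Below the threshold, the online excess risk is asymptotically $(1-\rho)^2/(1-2\rho)$ times that of batch NMF. Above it, the online excess risk decays with exponent $2(1-\rho)$, against $1$ for batch NMF. A step size that counts only unflagged entries restores the batch constant for every $\rho<1$. These rates hold on the event of convergence to an interior optimum. We prove that this event has high probability from a warm start for every $K$, and probability one from every nonzero start for the original algorithm when $K=1$.

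**Index Terms**— Online Learning, Nonnegative Matrix Factorization, Outliers, Phase Transition

## 1. INTRODUCTION

NMF represents nonnegative data as additive combinations of a few parts [1]. Zhao and Tan [2] gave an online version for streams with nonnegative outliers, building on [3, 4]. Their algorithm cleans each sample once using the current dictionary, adds it to running sufficient statistics, and discards it. They argue that the result is nearly as good as the batch solution, and they observe this at outlier densities up to 40%. Two questions follow. How much accuracy is lost by never cleaning a sample again? How high can the density go before that loss becomes serious?

Existing theory answers neither question. Convergence to the global optimum is stated with a proof sketch in [2], while the extended version [5] proves convergence to the set of stationary points, as do [3, 6]. These results give no rate. The stationarity bounds of [7] decay only logarithmically when all samples have equal weight. The guarantees for dense outliers in [8, 9] concern batch convex programs and require random signs.

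In this paper we show that the critical density is one half. Theorem 3 gives a lower bound for general bounded data, from any initialization, whenever the iterates reach a regular limit spanning a prescribed subspace. Theorem 4 gives matching rates and constants in a high-dimensional low-rank model, conditionally on convergence, and shows that a change of step size removes the transition. Theorem 5 supplies the convergence, globally for the original algorithm at rank one and locally at every rank.

The number $1/2$ has a classical origin. Stochastic approximation with steps $1/t$ attains the rate $t^{-1/2}$ when its drift eigenvalues exceed $1/2$ [10]. For online EM, these eigenvalues are determined by the fractions of missing information [11–13]. We borrow this viewpoint. What is new is the link to outlier density, and an almost sure converse that needs no isolated limit, no Hessian and no strict complementarity.

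## 2. PROBLEM FORMULATION

### 2.1. Notations

The observed and latent dimensions are $F$ and $K$. The samples $v_1,v_2,\dots\in\mathbb R_+^F$ are i.i.d. and bounded, and $\mathcal F_t$ is the history up to time $t$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For $Q\succ0$ we put $\langle X,Y\rangle_Q=\operatorname{tr}(XQY^\top)$, with norm $\|\cdot\|_Q$. The projection onto the orthogonal complement of a subspace $U$ is $P_U^\perp$. Scalar functions and the relation $\ge$ act entrywise. Positive constants $c,C$ may change from line to line.

### 2.2. Cost Functions

Fix $\lambda>0$. Let $\psi(x)=x^2/2$ for $x\le\lambda$ and $\psi(x)=\lambda x-\lambda^2/2$ otherwise, and let $\Psi(u)=\sum_i\psi(u_i)$. The loss of [2] is

$$\ell(v,W)=\min_{h,r\ge0}\tfrac12\|v-Wh-r\|^2+\lambda\|r\|_1=\min_{h\ge0}\Psi(v-Wh).\tag{1}$$

The expected cost is $f(W)=\mathbb E\,\ell(v,W)$, and the *excess risk* is $\mathcal E(W)=f(W)-\inf_{W'\ge0}f(W')$.

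The *code* $h$ is the minimizer of least norm in (1). It determines $r=(v-Wh-\lambda)_+$ and $y=v-Wh-r=\psi'(v-Wh)$. Pixel $i$ is *flagged* if $r_i>0$. Define

$$g(W)=-\mathbb E[yh^\top],\qquad Q(W)=\mathbb E[hh^\top].$$

For $W\ge0$ with columns $w_k$, comparison with $h=0$ and the inequality $0\le Wh\le v-y$ give

$$\|y\|\le\|v\|,\qquad h_k\|w_k\|\le2\|v\|.\tag{2}$$

Hence the code is continuous at any $W$ that has no zero column and for which the minimizer in (1) is unique.

We call $W\ge0$ *regular* if the following hold.

1. $W$ has rank $K$, and $Q(W)\succ0$.
2. For dictionaries near $W$, the minimizer in (1) is almost surely (a.s.) unique and $g$ is Lipschitz.
3. Some matrix $D$ that vanishes wherever $W$ does satisfies $W^\top D=0$ and $\mathbb P(y^\top Dh\ne0)>0$.

The first two conditions are of the kind used in [3]. The third says that sampling noise can move the subspace. The *outlier level* of a regular dictionary is

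$$\rho(W)=\max\{\rho:\ \mathbb E[\mathbf 1\{r_i>0\}hh^\top]\succeq\rho\,Q(W)\text{ for all }i\}.$$

If each pixel is flagged with probability $\rho$ independently of the code, then $\rho(W)=\rho$.

## 3. OPTIMIZATION ALGORITHMS

### 3.1. Batch and Online Algorithms

The batch algorithm minimizes $f_t(W)=t^{-1}\sum_{s\le t}\ell(v_s,W)$ over $W\ge0$. The online algorithm is as follows.

> **Algorithm 1** Online NMF with outliers
>
> **Input:** a time $t_0\ge0$ and a dictionary $W_{t_0}\ge0$. Set $A_{t_0}=W_{t_0}$ and $B_{t_0}=I$.
>
> **for** $t=t_0+1,t_0+2,\dots$ **do**
>
> 1) Compute $h_t,r_t,y_t$ from $v_t$ and $W_{t-1}$.
> 2) Set $A_t=(1-\eta_t)A_{t-1}+\eta_t(v_t-r_t)h_t^\top$ and $B_t=(1-\eta_t)B_{t-1}+\eta_th_th_t^\top$.
> 3) Let $W_t$ minimize $\frac12\operatorname{tr}(WB_tW^\top)-\langle A_t,W\rangle$ over $W\ge0$, with ties broken measurably.

The *uniform rule* is $\eta_t=1/t$. With $t_0=0$ it gives the algorithm of [2], and with $t_0>0$ it gives the damped start of [3]. We also study the *adjusted rule*

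$$\eta_t=\min\Big\{1,\frac1{(1-\hat\rho_{t-1})\,t}\Big\},$$

where $\hat\rho_{t-1}$ is the fraction of entries flagged so far, initially zero. It requires one extra counter.

### 3.2. Two Lemmas

The first lemma says that flagged pixels contribute no curvature.

**Lemma 1** *For $W\ge0$ and any real matrix $E$,*

$$f(W+E)\le f(W)+\langle g(W),E\rangle+\tfrac12\mathbb E\sum_i(Eh)_i^2\,\mathbf 1\{r_i<|(Eh)_i|\}.\tag{3}$$

*If $W$ is regular and $W+E\ge0$, then as $E\to0$,*

$$\langle g(W+E)-g(W),E\rangle\le(1-\rho(W)+o(1))\,\|E\|_{Q(W)}^2.\tag{4}$$

*Proof.* Use the code at $W$ as a trial code at $W+E$. Since $\psi'$ is 1-Lipschitz and is constant on $[\lambda,\infty)$, we get (3).

Now add (3) to the same inequality with $W$ and $W+E$ exchanged. By continuity of the code and bounded convergence, each quadratic remainder is at most $\frac12\mathbb E\sum_i(Eh)_i^2\mathbf 1\{r_i=0\}+o(\|E\|^2)$, with $h,r$ taken at $W$. The definition of $\rho(W)$ gives (4). ∎

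The second lemma says that an adapted quantity cannot anticipate future noise.

**Lemma 2** *Let $Z_m\ge0$ be adapted, and let $N_m\ge0$ satisfy $\mathbb E[N_m\mid\mathcal F_m]\le Cm^{-1/2}$ for a deterministic $C$. Then a.s. on the event $\{Z_m=O(N_m)\}$ we have $Z_m=O(m^{-1/2})$.*

*Proof.* Fix an integer $k$. Consider the event that $Z_m\le kN_m$ for all $m\ge k$ while $\sqrt m Z_m$ is unbounded. Let $\tau$ be the first $m\ge k$ with $\sqrt m Z_m\ge L$. On this event, $\tau<\infty$ and $\sqrt\tau N_\tau\ge L/k$. By the conditional Markov inequality, its probability is at most $kC/L$. Let $L\to\infty$. ∎

### 3.3. Convergence Analysis

**Theorem 3** *Fix a $K$-dimensional subspace $U$, and run Algorithm 1 with the uniform rule from any start. Consider the event that*

1. *$W_t$ converges to a regular dictionary $W_\infty$ whose columns span $U$;*
2. *$\rho(W_\infty)>1/2$.*

*Almost surely on this event, for every $\alpha>1-\rho(W_\infty)$,*

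$$t^\alpha\|W_t-W_\infty\|\to\infty,\qquad \limsup_{t\to\infty}t^\alpha\|g(W_t)-g(W_\infty)\|=\infty.$$

The reason is that a flagged entry is replaced by the current prediction plus $\lambda$. A fraction $\r{}\rho$ of each update therefore repeats the current error, and errors decay no faster than $t^{-(1-\rho)}$ unless later noise cancels them. When $\rho>1/2$, later noise is too weak to do so.

*Proof.* For an integer $k$, let $\xi_t=y_th_t^\top+g(W_{t-1})$ if every column of $W_{t-1}$ has norm at least $1/k$, and let $\xi_t=0$ otherwise. By (2), these are bounded martingale differences. For rational $\varepsilon\in(0,1)$ and $\alpha\in(0,1/2)$, and an integer $m$, put

$$m_j=\lceil(1+\varepsilon)^jm\rceil,\qquad \nu_j=\max_{m_j\le s\le m_{j+1}}\Big\|\sum_{u=m_j+1}^s\xi_u\Big\|,\qquad N_m=\sum_{j\ge0}(1+\varepsilon)^{\alpha j}\frac{\nu_j}{m_j}.$$

Doob's inequality gives $\mathbb E[\nu_j\mid\mathcal F_m]\le C\sqrt{m_j}$. Since $\alpha<1/2$, the sequence $N_m$ satisfies the hypothesis of Lemma 2.

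Only countably many parameter values occur. We may therefore discard all null sets first and then choose parameters depending on the sample path. Fix a path in the event, and write

$$W=W_\infty,\quad Q=Q(W),\quad G=g(W),\quad \rho=\rho(W),\quad E_t=W_t-W,\quad e_t=\|E_t\|_Q.$$

Choose $k$ so that the truncation is eventually inactive, and take $\alpha\in(1-\rho,1/2)$. The constants below depend on the path, but not on $\varepsilon$ or $m$.

*(1) Multipliers.* The martingale strong law and continuity of the code give $B_t\to Q$ and $A_t\to WQ-G$. Let $\Lambda_t=t(W_tB_t-A_t)$. Optimality of $W_t$ gives $\Lambda_t\ge0$ and $\langle\Lambda_t,W_t\rangle=0$. Since $\Lambda_t/t\to G$, eventually $\Lambda_t$ vanishes where $W>0$, and $W_t$ vanishes where $G>0$. For large $t$, therefore,

$$\langle\Lambda_t,W\rangle=\langle G,W_t\rangle=\langle G,W\rangle=0.\tag{5}$$

*(2) One block.* Let $m$ be large and $n-m=(\varepsilon+o(1))m$. For $m\le s\le n$ put $\Delta_s=W_s-W_m$. Let $d=\max_s\|\Delta_s\|$ and $\nu=\max_s\|\sum_{u=m+1}^s\xi_u\|$. Since $v_u-r_u=W_{u-1}h_u+y_u$,

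$$\begin{aligned}s\Delta_sB_s&=\Lambda_s-\Lambda_m+\sum_{u=m+1}^s(y_u+\Delta_{u-1}h_u)h_u^\top\\&=\Lambda_s-\Lambda_m-(s-m)g(W_m)+R_s,\end{aligned}\tag{6}$$

where $\|R_s\|\le\nu+C\varepsilon md$.

Pair (6) with $\Delta_s$. We have $\langle\Delta_s,G\rangle=0$ and

$$\langle\Delta_s,\Lambda_s-\Lambda_m\rangle=-\langle W_m,\Lambda_s\rangle-\langle W_s,\Lambda_m\rangle\le0.$$

For small $\varepsilon$ the term $C\varepsilon md$ can be absorbed, which gives

$$d\le C\big(\varepsilon\|g(W_m)-G\|+\nu/m\big)\le C(\varepsilon e_m+\nu/m).\tag{7}$$

Next pair (6) at $s=n$ with $E_m$. By (5), $\langle E_m,G\rangle=0$ and $\langle E_m,\Lambda_n-\Lambda_m\rangle=\langle W_m,\Lambda_n\rangle\ge0$. Using (4), (7) and $B_n\to Q$, we obtain for large $m$

$$\langle E_m,\Delta_n\rangle_Q\ge-\big((1-\rho)\varepsilon+C\varepsilon^2\big)e_m^2-Ce_m\nu/m.$$

Also $e_me_n\ge e_m^2+\langle E_m,\Delta_n\rangle_Q$. As $\alpha>1-\rho$, for small fixed $\varepsilon$ we conclude that

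$$e_n\ge(1+\varepsilon)^{-\alpha}e_m-C\nu/m.\tag{8}$$

*(3) A dichotomy.* Iterating (8) gives $(1+\varepsilon)^{\alpha j}e_{m_j}\ge e_m-CN_m$ for all $j$. Suppose the right side is positive for one sufficiently large $m$. Finiteness of $N_m$ gives $\nu_j/m_j=o(m_j^{-\alpha})$, so (7) extends the lower bound to the times between the $m_j$. Hence either

$$\liminf_{t\to\infty}t^\alpha e_t>0\qquad\text{or}\qquad e_m\le CN_m\ \text{ for all large }m.\tag{9}$$

*(4) The second alternative has probability zero.* For each zero pattern, fix in advance a basis of the matrices that have this pattern and have columns orthogonal to $U$. One of these finitely many matrices can serve as the $D$ in the definition of regularity. Eventually $\langle D,\Lambda_t\rangle=0$, and so $\langle D,G\rangle=0$. The adapted quantity

$$Z_t=\|P_U^\perp W_t\|+|\langle D,g(W_t)\rangle|$$

is therefore $O(e_t)$. Under the second alternative in (9), Lemma 2 gives $Z_t=O(t^{-1/2})$. Expanding $\langle D,\Lambda_t\rangle=0$ then yields

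$$\sum_{u\le t}\langle D,\xi_u\rangle=t\langle D,W_tB_t\rangle+\sum_{u\le t}\big\langle D,\,g(W_{u-1})-W_{u-1}h_uh_u^\top\big\rangle+O(1)=O(\sqrt t).$$

The left side is a martingale with bounded increments. Its conditional variances tend to $\mathbb E(y^\top Dh)^2>0$, evaluated at $W$. But a martingale $M_t$ with bounded increments and predictable variation $V_t$ satisfies $\limsup M_t/\sqrt{2V_t\log\log V_t}=1$ a.s. on $\{V_t\to\infty\}$ [14]. This is a contradiction. Since $\alpha$ was an arbitrary rational in $(1-\rho,1/2)$, the first claim follows.

*(5) Gradients.* Suppose $\|g(W_t)-G\|=O(t^{-\alpha})$. Summing the first inequality of (7) over the blocks after $m_j$ gives $e_{m_j}=O(m_j^{-\alpha})$, contrary to the first claim. ∎

Step (4) is in the spirit of Pemantle's proof that noisy recursions avoid unstable points [15]. Here the limit is random and $E_t$ is not adapted, which is why we use $Z_t$. Unlike the limit theory for constrained dual averaging in [16], the argument allows the active constraints to keep changing forever.

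## 4. LOW-RANK DATA WITH DENSE OUTLIERS

### 4.1. Model Setup

Let $v=W^\circ h^\circ+z$. We keep $K$, $\lambda$ and the laws of $h^\circ$ and $z_1$ fixed as $F$ grows, and we assume the following.

- **(M1)** The entries of $W^\circ$ lie in a fixed interval $[a,b]$ with $a>0$. The empirical distribution of its rows converges weakly to a law that gives no mass to any hyperplane through the origin.
- **(M2)** The entries of $z$ are i.i.d. and independent of $h^\circ$. They have a density with bounded support, and $\mathbb E\psi'(z_1)=0$.
- **(M3)** The vector $h^\circ$ is bounded, $Q^\circ=\mathbb E[h^\circ h^{\circ\top}]\succ0$, and all entries of $h^\circ$ are at least $h_{\min}$. The constant $h_{\min}$, chosen in Section 4.3, depends only on $\lambda$, (M1) and (M2).

The outlier density is $\rho=\mathbb P(z_1>\lambda)<1$. We write $\sigma^2=\mathbb E\psi'(z_1)^2$.

For example, perturb each pixel with probability $\rho$ by an outlier larger than $\lambda/(1-\rho)$, and otherwise by mean-zero noise below that level. Subtracting the offset $\rho\lambda/(1-\rho)$ gives the centering in (M2), with density exactly $\rho$. This offset can be absorbed into $W^\circ h^\circ$ when the rows of $W^\circ$, or the vectors $h^\circ$, have a fixed sum.

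Call a global minimizer of $f$ *interior* if its entries are positive and the entries of its codes are bounded away from zero on the support of $v$. Let $\mathcal G$ be the event that $W_t$ converges to an interior minimizer.

### 4.2. Comparison to the Batch Algorithm

We say that a sequence $W_t$ has *risk constant* $\mu$ if $t\,\mathcal E(W_t)$ converges in distribution to a law with mean $\mu$. Put

$$\mu_0=\frac{FK\sigma^2}{2(1-\rho)}.$$

**Theorem 4** *Assume (M1)–(M3) and fix $\delta>0$. The following hold for all sufficiently large $F$ and every start. Statements conditional on $\mathcal G$ presuppose $\mathbb P(\mathcal G)>0$.*

1. *There is a choice of global minimizers of $f_t$ with risk constant $(1\pm\delta)\mu_0$.*
2. *If $\rho<1/2$, then conditionally on $\mathcal G$ the uniform rule has risk constant*
$$(1\pm\delta)\,\frac{(1-\rho)^2}{1-2\rho}\,\mu_0.$$
3. *If $\rho>1/2$, then under the uniform rule, a.s. on $\mathcal G$ and for all large $t$,*
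$$t^{-2(1-\rho)-\delta}\le\mathcal E(W_t)\le t^{-2(1-\rho)+\delta}.$$
*Almost surely on the larger event that $W_t$ converges to any global minimizer, the lower bound holds infinitely often.*
4. *For every $\rho<1$, conditionally on $\mathcal G$ the adjusted rule has risk constant $(1\pm\delta)\mu_0$.*

**Theorem 5** *Assume (M1)–(M3), with $F$ sufficiently large.*

1. *If $K=1$, then the algorithm of [2] satisfies $\mathbb P(\mathcal G)=1$ from every nonzero $W_0\ge0$.*
2. *For every $K$ there is an interior minimizer $W^*$ whose entries differ from those of $W^\circ$ by $o(1)$, uniformly as $F\to\infty$. Under either rule, for $t_0\ge1$,*
$$\mathbb P(\mathcal G)\ge1-C_F\big(\|W_{t_0}-W^*\|+t_0^{-1/2}\big),$$
*where $C_F$ depends on $F$ and the model.*

### 4.3. Geometry of the Expected Cost

For a $K$-dimensional subspace $U$, let $\bar f(U)=\mathbb E\min_{x\in U}\Psi(v-x)$. This function is continuous on the compact set of such subspaces. Every real $F\times K$ matrix $W$ satisfies $f(W)\ge\min\bar f$.

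**Lemma 6** *For large $F$, the following hold, with $o(1)$ referring to $F\to\infty$.*

1. *The function $\bar f$ has a unique minimizer $U^*$. It is spanned by an interior minimizer $W^*$ of $f$, and $W^*-W^\circ=o(1)$ uniformly over the entries.*
2. *Near $W^*$ we have $g=\nabla f$. At $W^*$ this gradient has a derivative $H$, and $\langle E,HE\rangle=(1-\rho+o(1))\|E\|_Q^2$ uniformly over $E$ with $W^{*\top}E=0$. Here $Q=Q(W^*)$.*
3. *At $W^*$, the outlier level and the expected fraction of flagged pixels are $\rho+o(1)$, and $\mathbb E[\|y\|^2h^\top Q^{-1}h]=(1+o(1))FK\sigma^2$.*
4. *Every global minimizer of $f$ spans $U^*$, is regular, and has outlier level $\rho(W^*)$.*
5. *If $K=1$, every nonzero $w\ge0$ with $g(w)=0$ lies in $U^*$.*

*Proof.* In this proof, constants do not depend on $F$, and $\tilde O$ hides powers of $\log F$. Let $X_i$ denote row $i$ of $X$, and put

$$\mathcal X=\{X:W^{\circ\top}X=0,\ \|X\|\le\log^2F\},\qquad \mathcal X'=\{X\in\mathcal X:\max_i\|X_i\|\le F^{-1/3}\}.$$

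In steps (1)–(3), $h$ is the *free code*, which minimizes $\Psi(v-Wh)$ over $\mathbb R^K$, and $y,g$ are defined from it.

*(1) Free codes.* Let $W=W^\circ+X$ with $X\in\mathcal X$. By (M1) and compactness of the sphere, for each $\beta>0$ there is $c>0$ such that, for large $F$ and every unit vector $u$, at most $\beta F/2$ entries of $Wu$ have modulus below $c$. The perturbation $X$ is harmless here because $\|X\|^2=o(F)$. Consequently,

$$\|Wu\|_1\ge cF,\qquad\text{and any }\beta F\text{ rows of }W\text{ have Gram matrix}\succeq c_\beta FI.\tag{10}$$

We have $\psi(x)\ge\lambda|x|-\lambda^2/2$ and $\Psi(v-Wh)\le\Psi(z-Xh^\circ)=O(F)$. So (10) gives $\|h-h^\circ\|\le C_0$ for large $F$, where $C_0$ does not depend on the law of $h^\circ$. Choose

$$h_{\min}>\max\{C_0,\ \sup|z_1|/a\}.$$

Then the entries of $h$ and $v$ are bounded away from zero.

Next, $W^\top y=0$ and $\|y\|^2=O(F)$. Thus the first column of $W^\circ$ has inner product $o(F)$ with $y$. For $T=\{i:y_i\le\lambda/2\}$, this gives

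$$a\lambda(F-|T|)/2\le b\sqrt{|T|}\,\|y\|+o(F).$$

Hence $|T|\ge\beta F$ for a constant $\beta>0$ and every $v$ in the support.

Discard from $T$ the $\tilde O(1)$ rows with $\|X_i\|>1$. By (10), the remaining rows make $\Psi(v-W\cdot)$ strongly convex, with modulus $cF$, on a ball of fixed radius about $h$. So the free code is unique and locally Lipschitz in $W$, uniformly in $v$. By Danskin's theorem, $g$ is the gradient of $W\mapsto\bar f(\operatorname{span}W)$.

The gradient of $\Psi(v-W\cdot)$ at $h^\circ$ is $-W^{\circ\top}\psi'(z)+\tilde O(\sqrt F)$. Hoeffding's inequality and strong convexity give, with probability at least $1-F^{-10}$,

$$\|h-h^\circ\|=\tilde O(F^{-1/2}),\qquad\|y-\psi'(z)\|=\tilde O(1).\tag{11}$$

The exceptional event is negligible in every expectation below.

*(2) Locating the minimizers.* Let $\phi(x)=\mathbb E[\psi(z_1-x)-\psi(z_1)]$. Then $\phi(0)=\phi'(0)=0$ and $\phi''(x)=\mathbb P(z_1<\lambda+x)$. Thus $\phi(x)\ge c\min(x^2,|x|)$, and $\phi(x)\ge cx^2$ for $x\ge0$.

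As $z_1$ ranges over its support, $\psi(z_1-x)-\psi(z_1)$ varies by $O(|x|)$, and also by $O(1)$ when $x<0$. The square of this variation is therefore $O(\phi(x))$. By Hoeffding's lemma, for a small constant $\theta>0$ and every fixed $\Delta\in\mathbb R^F$,

$$\mathbb E\,e^{\theta L(\Delta)}\le1,\qquad L(\Delta)=\tfrac12\sum_i\phi(\Delta_i)-\Psi(z-\Delta)+\Psi(z).$$

Fix a subspace $U$, let $\hat x\in U$ minimize $\Psi(v-x)$, and put $\Delta=\hat x-W^\circ h^\circ$. This vector lies in a ball of radius $O(F)$ in $U+\operatorname{span}W^\circ$. Let $\Theta$ be the supremum of $L$ over this ball. There $L$ is $O(F)$-Lipschitz, and the ball has a $1/F$-net of size $F^{O(K)}$. Hence $\mathbb Ee^{\theta\Theta}\le F^C$. Since $\sum_i\min(\Delta_i^2,|\Delta_i|)\ge\|\Delta\|-1$,

$$\Psi(z-\Delta)-\Psi(z)\ge c\big(\|P_U^\perp W^\circ h^\circ\|-1\big)-\Theta.\tag{12}$$

If $U$ minimizes $\bar f$, the left side has nonpositive mean. Since $h^\circ$ is bounded and $Q^\circ\succ0$, we get $\|P_U^\perp W^\circ\|=O(\log F)$. The singular values of $W^\circ$ have order $\sqrt F$, so $U$ is spanned by $W^\circ+X$ with $X\in\mathcal X$ and $\|X\|=O(\log F)$. At this matrix $g=0$.

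Now take any $X\in\mathcal X$ with $g(W^\circ+X)=0$. By (11), row $i$ of this equation reads $\mathbb E[\phi'(X_ih^\circ)h^\circ]=\tilde O(F^{-1/2})$. Pairing with $X_i$ and using convexity gives

$$c\min(\|X_i\|^2,\|X_i\|)\le\mathbb E\phi(X_ih^\circ)\le\tilde O(F^{-1/2})\|X_i\|.$$

Hence $\|X_i\|=\tilde O(F^{-1/2})$ and $X\in\mathcal X'$.

*(3) Curvature.* Let $X\in\mathcal X'$. Let $J$ be the diagonal indicator matrix of the entries of $v-Wh$ that are below $\lambda$. Step (1) gives $W^\top JW\succeq cFI$. Given $J$, the code is an affine function of $Jv$. Since $v$ has a density, a.s. no entry of $v-Wh$ equals $\lambda$. Implicit differentiation then shows that the second derivative of the loss in direction $E$ is

$$\|JEh\|^2-q^\top(W^\top JW)^{-1}q,\qquad q=W^\top JEh-E^\top y.\tag{13}$$

The code is uniformly Lipschitz, so we may differentiate under the expectation.

Let $J^\circ=\operatorname{diag}(\mathbf 1\{z_i<\lambda\})$. On the event (11), $J_{ii}\ne J^\circ_{ii}$ forces $|z_i-\lambda|\le CF^{-1/3}$, which has probability $o(1)$. Thus, uniformly in $i$,

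$$\mathbb E[J_{ii}hh^\top]=(1-\rho)Q^\circ+o(1),\qquad \mathbb E[hh^\top]=Q^\circ+o(1).\tag{14}$$

Suppose $\|E\|=1$ and either $W^\top E=0$ or $W^{\circ\top}E=0$. Write

$$\begin{aligned}q={}&W^\top(J-J^\circ)Eh+W^\top J^\circ E(h-h^\circ)+W^\top\big(J^\circ-(1-\rho)I\big)Eh^\circ\\&+(1-\rho)W^\top Eh^\circ-E^\top\psi'(z)-E^\top(y-\psi'(z)).\end{aligned}$$

The first term has mean square $o(F)$, because $J-J^\circ$ has $o(F)$ nonzero entries on average. The third and fifth terms have mean square $O(1)$, by independence. The others are $\tilde O(1)$, by (11) and the condition on $E$. So the mean of (13) is $(1-\rho+o(1))\|E\|^2_{Q^\circ}$.

The cost is therefore strictly convex on the convex set $\mathcal X'$, and $g$ has exactly one zero $W^*=W^\circ+X^*$ there. This matrix is positive, and the free codes of all nearby matrices are positive, so $f(W)=\bar f(\operatorname{span}W)$ near $W^*$. This proves parts 1 and 2. Part 3 follows from (11) and (14).

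*(4) Other minimizers.* Any global minimizer has the form $W=W^*M$ with $M$ invertible. Its loss equals the free loss a.s., and hence on the whole support by continuity. Its code is thus $M^{-1}$ times the code at $W^*$, with the same $r$ and $y$. So $Q(W)\succ0$ and $\rho(W)=\rho(W^*)$. The local strong convexity in step (1) makes the constrained code unique and Lipschitz near $W$.

It remains to find $D$. Let $S$ be the support of the first column of $W$. By (10), $|S|\ge F/2$. With probability $1-o(1)$, the restriction of $\psi'(z)$ to $S$ is at distance at least $c\sqrt F$ from the restriction of $U^*$ to $S$. By (11), the same holds for $y$.

Also $\mathbb P(h_1\ne0)\ge c$, because $h_1$ is a nonzero linear functional of the bounded code at $W^*$, whose second moment is $Q^\circ+o(1)$. Hence some vector $u\perp U^*$ supported on $S$ has $\mathbb P((u^\top y)h_1\ne0)>0$. Let $D$ have first column $u$ and all other columns zero.

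*(5) Rank one.* Let $w\ge0$ be a unit vector. Since $v>0$, the free code is positive and $w^\top y=0$. Some $i$ with $w_i>0$ therefore has $y_i\le0$. This makes the code unique and, together with (2), gives

$$\min_iv_i\le h\le2\|v\|.\tag{15}$$

Put $\Delta=wh-W^\circ h^\circ$. Convexity gives

$$h^\circ W^{\circ\top}y=-\Delta^\top y\ge\Psi(z-\Delta)-\Psi(z).$$

If $g(w)=0$, the left side has mean zero under the probability measure with density proportional to $h/h^\circ$. By (15) this density is $O(\sqrt F)$, so Jensen's inequality shows that $\Theta$ still has mean $O(\log F)$ under it. Now (12) gives $\|P_U^\perp W^\circ\|=O(\log F)$ for $U=\operatorname{span}w$. Steps (2) and (3) force $U=U^*$. ∎

### 4.4. Proofs of Theorems 4 and 5

From now on $F$ is fixed and large, and constants may depend on it. Near an interior minimizer, write

$$W=(W^*+X)M,\qquad M=W^{*+}W,\qquad X\in\mathcal N=\{X:W^{*\top}X=0\},$$

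where $W^{*+}$ is the pseudoinverse. Codes are free there, so the loss depends only on $X$. Define $\Gamma X=P_{U^*}^\perp(HX)Q^{-1}$. This operator is self-adjoint on $(\mathcal N,\langle\cdot,\cdot\rangle_Q)$, and as $X\to0$,

$$\mathcal E(W)\sim\tfrac12\langle X,\Gamma X\rangle_Q,\qquad \|g(W)\|\asymp\|X\|.\tag{16}$$

Let $\gamma_j$ be the eigenvalues of $\Gamma$. Let $\sigma_j^2$ be the variances, in an orthonormal eigenbasis, of the mean-zero matrix $\zeta=yh^\top Q^{-1}\in\mathcal N$ evaluated at $W^*$. By Lemma 6, as $F\to\infty$,

$$\max_j|\gamma_j-(1-\rho)|\to0,\qquad\sum_j\sigma_j^2\sim FK\sigma^2.\tag{17}$$

**Proof of Theorem 4.**

*(1) Batch.* By the uniform law of large numbers, minimizers of the empirical version of $\bar f$ converge a.s. to $U^*$. They are eventually spanned by matrices $W^*+\hat X_t$ with $\hat X_t\in\mathcal N$. These matrices have positive entries and codes, so they minimize $f_t$ globally.

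We use [17, Theorem 5.23]. It says that a consistent empirical minimizer is asymptotically linear if the loss is locally Lipschitz with a square-integrable constant, is a.s. differentiable at the optimum, and has a mean with a nonsingular second-order expansion there. These conditions hold, so $\sqrt t\hat X_t$ is asymptotically normal with the covariance of $\Gamma^{-1}\zeta$. The risk constant is $\frac12\sum_j\sigma_j^2/\gamma_j$, and (17) proves part 1.

*(2) The online recursion.* Work on $\mathcal G$. The martingale strong law gives $t\eta_t\to\omega$, where $\omega$ is deterministic. For the uniform rule $\omega=1$. For the adjusted rule, $1/\omega$ is the expected unflagged fraction at $W^*$. Similarly $B_t\to Q(W_\infty)$, so $M_tB_tM_t^\top\to Q$.

Eventually the iterates are positive, so that $A_t=W_tB_t$ and

$$W_t=W_{t-1}+\eta_ty_th_t^\top B_t^{-1}.\tag{18}$$

Put $\tilde W=W^*+X_{t-1}$ and $\tilde B=M_{t-1}B_{t-1}M_{t-1}^\top$, and let $\tilde h$ be the code of $v_t$ at $\tilde W$. A Taylor expansion of $W\mapsto X$ in (18) gives

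$$X_t=X_{t-1}+\eta_t(I-\tilde WW^{*+})\,y_t\tilde h^\top\tilde B^{-1}+O(t^{-2}).$$

The conditional mean of $y_t\tilde h^\top$ is $-HX_{t-1}+o(\|X_{t-1}\|)$. Hence

$$X_t=\Big(I-\frac\omega t\Gamma\Big)X_{t-1}+\frac\omega t\zeta_t+o\Big(\frac{\|X_{t-1}\|}t\Big)+O(t^{-2}),\tag{19}$$

where the $\zeta_t$ are martingale differences. On $\mathcal G$, they are eventually bounded by a deterministic constant, and their conditional covariances converge to that of $\zeta$.

We may assume these two properties hold everywhere. Indeed, by a.s. convergence, some deterministic null sequence eventually dominates the covariance error a.s. on $\mathcal G$. Whenever the past does not guarantee both bounds, replace $\zeta_t$ by an independent copy of $\zeta$. On $\mathcal G$ this changes only finitely many terms.

*(3) The case $\omega\min_j\gamma_j>1/2$.* Let $X'_t$ solve (19) without its last two terms, starting from zero. Then $\mathbb E\|X'_t\|^2=O(1/t)$. By the martingale central limit theorem, $\sqrt tX'_t$ is asymptotically normal with coordinate variances $\omega^2\sigma_j^2/(2\omega\gamma_j-1)$. The same limit holds conditionally on any finite initial history, and hence conditionally on $\mathcal G$.

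Choose $\kappa$ with $1/2<\kappa<\min\{1,\omega\min_j\gamma_j\}$. Subtracting the two recursions shows that, on $\mathcal G$ and for every $\varepsilon>0$,

$$\|X_t-X'_t\|\le O(t^{-\kappa})+\varepsilon\,t^{-\kappa}\sum_{s\le t}s^{\kappa-1}\|X'_s\|.$$

The last term has mean $O(\varepsilon t^{-1/2})$, so $\sqrt tX_t$ has the same limit as $\sqrt tX'_t$. By (16), the risk constant is

$$\frac12\sum_j\frac{\omega^2\gamma_j\sigma_j^2}{2\omega\gamma_j-1}.$$

With (17), taking $\omega=1$ proves part 2. For the adjusted rule, $\omega\to1/(1-\rho)$ as $F\to\infty$, which proves part 4.

*(4) The case $\rho>1/2$ under the uniform rule.* Suppose $W_t$ converges to a global minimizer. Apply (3) with $E$ a small negative multiple of $g(W_t)$. Since $f\ge\min\bar f$ on all real matrices, we get $\|g(W_t)\|^2\le C\mathcal E(W_t)$. In particular $g(W_\infty)=0$. Lemma 6 and Theorem 3 now give

$$\limsup_{t\to\infty}t^{2\alpha}\mathcal E(W_t)=\infty\qquad\text{for all }\alpha>1-\rho(W^*).\tag{20}$$

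This proves the last assertion of part 3.

On $\mathcal G$, choose $\alpha$ and $\kappa$ with

$$\max\{1-\rho(W^*),\ \max_j\gamma_j\}<\alpha<\kappa<1/2.$$

The series $\sum_ss^{\kappa-1}\zeta_s$ converges a.s., so summation by parts gives $\sum_{s>t}\zeta_s/s=O(t^{-\kappa})$. Put $Y_t=X_t+\sum_{s>t}\zeta_s/s$. Then (19) becomes

$$Y_t=(I-\Gamma/t)Y_{t-1}+o(\|Y_{t-1}\|/t)+O(t^{-1-\kappa}).$$

This gives $\|Y_t\|=O(t^{-\alpha'})$ for every $\alpha'<\min_j\gamma_j$. It also shows that, for large $t$, the bound $\|Y_{t-1}\|_Q\ge(t-1)^{-\alpha}$ implies $\|Y_t\|_Q\ge t^{-\alpha}$. By (20) and (16), this bound holds at arbitrarily late times, so it holds eventually. Finally, (16) and (17) give both inequalities of part 3. ∎

**Proof of Theorem 5.**

*(1) Rank one.* Since $v_t-r_t\ge0$, the unconstrained dictionary update is nonnegative. With $S_t=\sum_{s\le t}h_s^2$ it reads

$$w_t=w_{t-1}+y_th_t/S_t,\qquad y_t\perp w_{t-1}.$$

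Thus $\|w_t\|$ is nondecreasing. It is bounded by a deterministic constant, by (15) and the inequality $\sum_th_t^2/S_t^2\le2/S_1$. Another use of (15) gives $h_t\asymp1$ and $S_t\asymp t$. By (3), for $t\ge2$,

$$\mathbb E[f(w_t)\mid\mathcal F_{t-1}]\le f(w_{t-1})-c\|g(w_{t-1})\|^2/t+Ct^{-2}.$$

So a.s. $f(w_t)$ converges and $\sum_t\|g(w_t)\|^2/t<\infty$. As $g$ is continuous, a subsequence of $w_t$ tends to a zero of $g$, which lies in $U^*$ by Lemma 6. Hence $\mathcal E(w_t)\to0$. All limit points are then positive multiples of $W^*$ with the same norm, so $\mathcal G$ occurs.

*(2) Warm start.* Take $W^*$ from Lemma 6. Choose a small closed ball about $W^*$ on which the entries and codes are bounded away from zero, $\|g\|^2\asymp\mathcal E$, and $Q(W)\succeq2c_0I$ for some $c_0\in(0,1/2]$. By enlarging $C_F$, we may assume that $t_0$ is large and that $W_{t_0}$ lies in the concentric ball of half the radius.

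Let $\tau$ be the first time that $W_t$ leaves the ball or $B_t\succeq c_0I$ fails. For $t\le\tau$, at least $\beta F$ pixels of each sample are unflagged, so $1\le t\eta_t\le1/\beta$. The right side of (18) is positive, so (18) holds. By (3), for some $\kappa\in(0,1/2)$,

$$\mathbb E[\mathcal E(W_t)\mid\mathcal F_{t-1}]\le(1-2\kappa/t)\,\mathcal E(W_{t-1})+Ct^{-2}\qquad\text{on }\{\tau\ge t\}.$$

Writing $\varepsilon_0=\|W_{t_0}-W^*\|+t_0^{-1/2}$, we obtain

$$\mathbb E[\mathcal E(W_t);\tau>t]\le C\varepsilon_0^2(t_0/t)^{2\kappa}.\tag{21}$$

The conditional mean of a step in (18) has norm $O(t^{-1}\mathcal E(W_{t-1})^{1/2}+t^{-2})$. By (21), the sum of these norms up to $\tau$ has mean $O(\varepsilon_0)$. The stopped martingale part has total variance $O(1/t_0)$. So the stopped process converges, and it leaves the ball with probability $O(\varepsilon_0)$.

Up to time $\tau$, the matrix $B_t$ is a convex combination of $I$ and the matrices $Q(W_s)$ with $s<t$, plus a noise term

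$$\Xi_t=(1-\eta_t)\Xi_{t-1}+\eta_t\big(h_th_t^\top-Q(W_{t-1})\big),\qquad \Xi_{t_0}=0.$$

For a suitable $C$, the stopped process $\|\Xi_t\|^2+C/t$ is a nonnegative supermartingale. Hence $B_t\succeq c_0I$ fails by time $\tau$ with probability $O(1/t_0)$.

Thus $\mathbb P(\tau<\infty)=O(\varepsilon_0)$. On $\{\tau=\infty\}$, the limit lies in the ball and has zero excess risk by (21), so $\mathcal G$ occurs. ∎

### 4.5. Discussions

We first return to the densities tested in [2]. In our model, as $F\to\infty$, the ratio of the online and batch risk constants is as follows.

| Outlier density | 10% | 20% | 30% | 40% | above 50% |
|---|---|---|---|---|---|
| Uniform rule | 1.01 | 1.07 | 1.23 | 1.80 | infinite |
| Adjusted rule | 1 | 1 | 1 | 1 | 1 |

This is consistent with the mild degradation reported there, and it suggests that those experiments stopped just short of the transition. At density 75%, a stream of $t$ samples is worth only about $\sqrt t$ batch samples. In the example of Section 4.1, $\rho$ is the same for every $\lambda$ that separates the outliers from the noise, so tuning $\lambda$ within that range cannot remove the transition. Discounting old statistics was proposed as a heuristic in [3]. Theorem 4 shows when it is needed and how much discounting matches batch NMF.

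We next state what remains open. For $K\ge2$ our convergence guarantee is local. Global results for other robust factorization costs, such as [18, 19], are also confined to rank one. Theorem 4 takes $t\to\infty$ before $F\to\infty$, and it does not treat the uniform rule at $\rho=1/2$. Our analysis also does not cover clipped outliers, repeated passes, or subproblems solved by finitely many multiplicative updates.

## 5. REFERENCES

[1] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *NIPS*, 2000.

[2] R. Zhao and V. Y. F. Tan, "Online nonnegative matrix factorization with outliers," in *IEEE ICASSP*, 2016.

[3] J. Mairal, F. Bach, J. Ponce, and G. Sapiro, "Online learning for matrix factorization and sparse coding," *J. Mach. Learn. Res.*, vol. 11, 2010.

[4] J. Feng, H. Xu, and S. Yan, "Online robust PCA via stochastic optimization," in *NIPS*, 2013.

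[5] R. Zhao and V. Y. F. Tan, "Online nonnegative matrix factorization with outliers," *IEEE Trans. Signal Process.*, vol. 65, 2017. arXiv:1604.02634.

[6] H. Lyu, D. Needell, and L. Balzano, "Online matrix factorization for Markovian data and applications to network dictionary learning," *J. Mach. Learn. Res.*, vol. 21, 2020.

[7] H. Lyu, "Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates," *J. Mach. Learn. Res.*, vol. 25, 2024.

[8] A. Ganesh, J. Wright, X. Li, E. J. Candès, and Y. Ma, "Dense error correction for low-rank matrices via principal component pursuit," in *ISIT*, 2010.

[9] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[10] V. Fabian, "On asymptotic normality in stochastic approximation," *Ann. Math. Statist.*, vol. 39, 1968.

[11] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. R. Stat. Soc. B*, vol. 39, 1977.

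[12] D. M. Titterington, "Recursive parameter estimation using incomplete data," *J. R. Stat. Soc. B*, vol. 46, 1984.

[13] O. Cappé and E. Moulines, "On-line expectation-maximization algorithm for latent data models," *J. R. Stat. Soc. B*, vol. 71, 2009.

[14] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[15] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[16] J. C. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," *Ann. Statist.*, vol. 49, 2021.

[17] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[18] S. Fattahi and S. Sojoudi, "Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis," *J. Mach. Learn. Res.*, vol. 21, 2020.

[19] Z. Cai, L. Lai, and T. Li, "Global convergence of the subgradient method for robust signal recovery," arXiv:2601.10062, 2026.
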